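# ON THE IDENTIFIABILITY OF THE NONLINEAR MODEL BEHIND CANONICAL CORRELATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two views that arise from independent pairs of sources through unknown injective measurable maps. Each source is reduced to the part that carries information about the other view. We assume either that the largest nonlinear canonical correlation is below one, or that the views have a joint density and no nonconstant common function. We show that any two systems of sources for the same data then have a common refinement, apart from a Gaussian part on which they are linearly related. No smoothness or moment conditions are needed.

Reduced sources that cannot be split further are therefore identifiable, up to order and recoding, if and only if no two of them can be recoded as Gaussian pairs with the same correlation. This covers the reductions of all dependent real pairs with a positive $C^1$ density. In particular, the latent variable model of canonical correlation analysis, with Gaussian noise, keeps only its affine ambiguities when the mixing is made nonlinear.

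## 1. INTRODUCTION

This paper determines what can be identified in the model behind canonical correlation analysis (CCA) [2] when the mixing is nonlinear.

De Bie and De Moor [1] treat CCA as an estimator for the model $X=M_X(C+N_X)$, $Y=M_Y(C+N_Y)$. They end by observing that this is essentially the model of independent component analysis (ICA), and that CCA can be made nonlinear. In the linear case, CCA fails to separate components with equal correlations, and ICA fails to separate Gaussian components [3]. Linear multi-view models can use both kinds of information [4].

We consider the model

$$X=M_X(S_1,S_2,\dots),\qquad Y=M_Y(T_1,T_2,\dots), \tag{1}$$

where the pairs $(S_i,T_i)$ are independent and $M_X,M_Y$ are arbitrary injective Borel maps. A single view does not determine its sources [5].

With two views or time points, sufficient conditions are known. Hyvärinen and Morioka [6] require a mixed derivative of the log density that never vanishes and is not a product of functions of one variable. Their main theorem thus leaves out an infinite-dimensional class of "quasi-Gaussian" sources. Gresele et al. [7], Hälvä et al. [8] and Schell and Oberhauser [9] give further conditions on derivatives of log densities, also for smooth mixing. Recent work on nonlinear CCA obtains affine or subspace identification under assumptions on the latent law [10, 11].

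We give a necessary and sufficient condition, for the parts of the sources that are informative about the other view. We assume that the maximal correlation is below one, or that there is a joint density and no common function. Then the only obstruction is the one that linear CCA and ICA share: Gaussian pairs with equal correlations (Theorems 2 to 4). The sources may be discrete, singular or infinite dimensional.

Section 2 treats linear families of random variables. Section 3 uses nonlinear CCA to reduce (1) to that case. Section 4 applies the result to indecomposable sources and to the model of [1], and proves stability under errors in the fitted law. The appendix shows that, in the density case, a decomposition into indecomposable sources always exists.

One idea that we use is known from the tensorization of maximal correlation [12] and from slow feature analysis [13]: the leading eigenfunctions of a product operator are sums of functions of single factors. The conclusion resembles the de Rham decomposition [14] and unique factorization of relational structures [15]. Gaussian pairs take the place of the Euclidean factor.

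**General notation.** Random elements take values in standard Borel spaces, and $\sigma$-fields are completed. We write $U\equiv U'$, and call the two *equivalent*, if each is almost surely a function of the other. Pairs are equivalent if their members are. A space of random variables also stands for a random element that generates the same $\sigma$-field. The centered square integrable functions of $U$ form $L_0^2(U)$. We put $\bar v=v-\mathbb Ev$ and $[P,Q]=PQ-QP$. Constants count as Gaussian.

## 2. FROM THE DARMOIS-SKITOVICH THEOREM TO LINEAR FAMILIES

Linear ICA rests on the Darmois-Skitovich theorem. We need a version for subspaces, in any dimension and without moments. Uniqueness of independent subspaces in finite dimension is due to Gutch and Theis [16]. The algebraic step below is Harrison's argument for the center of a cubic form [17].

**Notation.** Let $V$ be a real vector space. To each $v\in V$ a random variable, also written $v$, is assigned linearly. A linear projection $P$ *splits* $V$ if the families $PV$ and $(I-P)V$ are independent. Given a family $\mathcal P$ of projections, $N(V)$ is the span of all vectors $W[P,Q]a$. Here $a\in V$, $P,Q\in\mathcal P$, and $W$ is a finite, possibly empty, product of members of $\mathcal P$.

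**Theorem 1** *Suppose that every member of $\mathcal P$ splits $V$. Then every $g\in N(V)$ is Gaussian. It is independent of $(h_1,\dots,h_m)$ whenever the $h_l\in V$ are bounded and $Ph_l\in\{0,h_l\}$ for all $P\in\mathcal P$.*

**Proof.** On each finite-dimensional subspace, $\Psi(v)=\log\mathbb Ee^{\mathrm iv}$ is defined and continuous near the origin. Let $\partial_a$ be the distributional derivative in direction $a$. For polynomials $D,D'$ in such derivatives, write $D\sim D'$ if $D\Psi=D'\Psi$ near the origin on every sufficiently large finite-dimensional subspace. This relation is preserved by sums and by further differentiation. Since $\Psi$ is continuous, the equality restricts to any subspace containing the directions of differentiation, as one sees by concentrating test functions on that subspace.

For $P\in\mathcal P$ we have $\Psi(v)=\Psi(Pv)+\Psi(v-Pv)$. Hence $\partial_{Pa}\partial_{(I-P)b}\sim0$ for all $a,b$, and

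$$\partial_{Pa}\partial_b\sim\partial_{Pa}\partial_{Pb}\sim\partial_a\partial_{Pb}. \tag{2}$$

With a third derivative available, two projections can be moved past each other:

$$\partial_{PQa}\partial_b\partial_c\sim\partial_{Qa}\partial_{Pb}\partial_c\sim\partial_a\partial_{Pb}\partial_{Qc}\sim\partial_{Pa}\partial_b\partial_{Qc}\sim\partial_{QPa}\partial_b\partial_c .$$

Let $g=W[P,Q]a$. Moving the factors of $W$ onto $b$ by (2) gives $\partial_g\partial_b\partial_c\sim0$. Moving all projections onto $h_l$, on which they commute, gives $\partial_g\partial_{h_l}\sim0$. Both relations extend linearly to $g\in N(V)$.

By the first relation, $\Psi(tg)$ is a polynomial of degree at most two for small $t$, so $g$ is Gaussian. By the second, the characteristic function of $(g,h_1,\dots,h_m)$ factors near the origin into those of $g$ and $(h_1,\dots,h_m)$. All three functions are entire, so it factors everywhere. ∎

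## 3. FROM LINEAR MIXTURES TO ARBITRARY MIXTURES

To apply Theorem 1 to (1), we need a feature space in which two competing systems of sources are both linear. We take the largest such space, and use canonical correlations to show that it loses no information.

**Notation.** A *separation* of $(X,Y)$ is a finite or countable family of independent pairs $(S_i,T_i)$, the *sources*, with $X\equiv(S_i)_i$ and $Y\equiv(T_i)_i$. A member of some separation is a *factor*. Two models (1) with the same law give two separations of one pair, by inversion of the mixing maps.

### 3.1. The operator approach to nonlinear CCA

Let $E_X$ and $E_Y$ be the conditional expectations given $X$ and $Y$. Nonlinear CCA is the spectral analysis of the positive operator $K=E_XE_Y$ on $L^2(X)$. Its norm on $L_0^2(X)$ is $\rho^2$, where $\rho$ is the supremum of the correlations between a function of $X$ and a function of $Y$.

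For separations $(S_i,T_i)$ and $(S'_j,T'_j)$, put

$$P_i=\mathbb E[\,\cdot\mid S_i,T_i],\qquad Q_j=\mathbb E[\,\cdot\mid S'_j,T'_j].$$

Evaluation on products of functions of single sources shows that

$$E_XP_i=P_iE_X=\mathbb E[\,\cdot\mid S_i],\qquad K=\bigotimes_iK_i\ \text{ on }\ L^2(X)=\bigotimes_iL^2(S_i), \tag{3}$$

where $K_i$ is the operator of source $i$. Infinite tensor products are taken relative to the constant functions. The same identities hold for $Y$ and for the second separation.

The *informative part* $X^\circ$ of $X$ is the conditional law of $Y$ given $X$, that is, the minimal sufficient statistic. Define $Y^\circ$ in the same way. A pair is *reduced* if $X\equiv X^\circ$ and $Y\equiv Y^\circ$. By sufficiency, $(X^\circ,Y^\circ)$ is reduced. A reduced pair with independent members is constant.

For a separation, the conditional law of $Y$ given $X$ is the product of those of $T_i$ given $S_i$. Hence the pairs $(S_i^\circ,T_i^\circ)$ separate $(X^\circ,Y^\circ)$, and a pair is reduced exactly when all its sources are. We state our results for reduced pairs. For other pairs they apply to the informative parts. Some restriction of this kind is unavoidable, since independent views pose two single-view problems.

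We use one of two assumptions, both of which pass to informative parts and to factors.

**(A)** $\rho<1$.

**(B)** The law of $(X,Y)$ has a density $p$ relative to the product of its marginals. Moreover, there is no *common function*: $u(X)=v(Y)$ almost surely implies that $u(X)$ is constant.

A ground state transform of the kernel $\sqrt p$ turns the second assumption into the first.

**Lemma 1** *Under (B) there is a law $\tilde{\mathbb P}$ of $(X,Y)$, with the same null sets as $\mathbb P$, for which $K$ is compact and (A) holds. The informative parts are unchanged, and every separation remains a separation.*

**Proof.** The operator $A:L^2(Y)\to L^2(X)$ with kernel $\sqrt p$ is Hilbert-Schmidt. Its kernel is nonnegative, so there are unit vectors $h,k\ge0$ with $Ak=\alpha h$ and $A^*h=\alpha k$, where $\alpha=\|A\|>0$. These equations show that the events $\{h(X)=0\}$ and $\{k(Y)=0\}$ agree almost surely. By (B), both are null.

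Let $\tilde{\mathbb P}$ have density $\alpha^{-1}h(x)\sqrt{p(x,y)}\,k(y)$ relative to $\mathbb P_X\otimes\mathbb P_Y$. It has the same null sets as $\mathbb P$, and marginals $h^2\mathbb P_X$ and $k^2\mathbb P_Y$. Its conditional expectation operator $u\mapsto A(ku)/(\alpha h)$ is unitarily equivalent to $A/\alpha$, hence compact. The maximal correlation is therefore attained, and it is below one because there is no common function. In particular, the singular value $\alpha$ is simple.

The new conditional density given $x$ is proportional to $k\sqrt{p(x,\cdot)}$. It determines $p(x,\cdot)$ and is determined by it. So $X^\circ$ is unchanged, and likewise $Y^\circ$.

Finally, divide the sources of a separation into two groups. Then $p=p_1p_2$ and $A=A_1\otimes A_2$. As $\alpha$ is simple, $h=h_1h_2$ and $k=k_1k_2$. The two groups are thus independent under $\tilde{\mathbb P}$. This holds for every division, so the sources remain mutually independent. ∎

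### 3.2. Two separations differ only in a Gaussian part

Let $S_{ij}$ generate $\sigma(S_i)\cap\sigma(S'_j)$, and let $T_{ij}$ generate $\sigma(T_i)\cap\sigma(T'_j)$. The pairs $(S_{ij},T_{ij})$ are independent, as one sees by grouping them first by $i$ and then by $j$. Our main theorem describes what they leave out.

**Theorem 2** *Let $(X,Y)$ be reduced and satisfy (A) or (B). For any two separations there are closed subspaces $G_X\subset L_0^2(X)$ and $G_Y\subset L_0^2(Y)$ with the following properties.*

*(i) The variables in $G_X+G_Y$ are jointly Gaussian and independent of the family of all $(S_{ij},T_{ij})$. Also $E_YG_X\subset G_Y$ and $E_XG_Y\subset G_X$.*

*(ii) $G_X=\bigoplus_iP_iG_X=\bigoplus_jQ_jG_X$, and likewise for $G_Y$.*

*(iii) $S_i\equiv\big(P_iG_X,(S_{ij})_j\big)$ and $S'_j\equiv\big(Q_jG_X,(S_{ij})_i\big)$, and likewise for $T_i$ and $T'_j$.*

**Proof.** Let $\mathcal P$ consist of all $P_i$ and $Q_j$.

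*Step 1: the feature spaces.* Call a subspace of $L_0^2(X)$ or $L_0^2(Y)$ *additive* if it is invariant under $\mathcal P$ and $\sum_iP_i=\sum_jQ_j=I$ on it. Sums and closures of additive subspaces are additive. So there are largest additive subspaces $V_X$ and $V_Y$, and they are closed. By (3), $E_XV_Y\subset V_X$ and $E_YV_X\subset V_Y$.

Let $G_X$ and $G_Y$ be the closures of $N(V_X)$ and $N(V_Y)$. They are additive, which is (ii). By (3) they satisfy the inclusions in (i). The spaces $L_0^2(S_{ij})$ and $L_0^2(T_{ij})$ are additive too, and each member of $\mathcal P$ acts on them as $0$ or $I$. Theorem 1, applied to $V_X+V_Y$, now gives the rest of (i).

The orthogonal complement of $G_X$ in $V_X$ is invariant under $\mathcal P$. The commutators map it both into itself and into $G_X$, so they vanish on it. Each of its elements is therefore $v=\sum_{i,j}P_iQ_jv$, with $P_iQ_jv=Q_jP_iv\in L_0^2(S_{ij})$. Thus

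$$V_X=G_X\oplus\bigoplus_{i,j}L_0^2(S_{ij}), \tag{4}$$

and similarly for $V_Y$.

Put $\mathcal A=\sigma(V_X)$, $\mathcal B=\sigma(V_Y)$ and $\mathcal A_i=\sigma(P_iV_X)\subset\sigma(S_i)$. By additivity, the $\mathcal A_i$ generate $\mathcal A$. Hence $\Pi=\mathbb E[\,\cdot\mid\mathcal A]$ acts on $L^2(X)$ as $\bigotimes_i\Pi_i$, where $\Pi_i=\mathbb E[\,\cdot\mid\mathcal A_i]$. The same is true for the second separation, so $\Pi$ commutes with $\mathcal P$.

It remains to prove $\mathcal A=\sigma(X)$. Then every $\Pi_i$ is the identity, and (iii) follows from (4) and symmetry.

*Step 2: $E_X$ maps $L^2(\mathcal B)$ into $L^2(\mathcal A)$.* For $g,g'\in G_Y$, let $\Gamma(g,g')$ be their conditional covariance given $X$. It is square integrable, because $g$ and $g'$ are Gaussian. The $T_i$ are conditionally independent given $X$, so

$$\Gamma(g,g')=\sum_i\Gamma(P_ig,P_ig')$$

in $L^1$, and the $i$-th term is a function of $S_i$. Hence $P_i\overline{\Gamma(g,g')}=\overline{\Gamma(P_ig,P_ig')}$. The same identities hold with $Q_j$. The centered conditional covariances therefore span an additive space. They lie in $V_X$, so they are $\mathcal A$-measurable.

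Fix $g\in N(V_Y)$ and finitely many bounded $h_{ij}\in L_0^2(T_{ij})$. There is an invariant subspace $V\subset V_Y$ of countable dimension that contains the $h_{ij}$ and has $g\in N(V)$. Fix versions of a basis of $V$ and extend linearly. For almost every $x$, both $(T_i)$ and $(T'_j)$ are independent families given $X=x$. Only countably many almost sure identities are involved, so every member of $\mathcal P$ splits $V$ under almost every conditional law.

Theorem 1 applies to these conditional laws. Given $X$, the variable $g$ is Gaussian and independent of the $h_{ij}$, which are also independent of each other. Thus

$$E_X\exp\Big(\mathrm ig+\mathrm i\sum h_{ij}\Big)=\exp\Big(\mathrm iE_Xg-\tfrac12\Gamma(g,g)\Big)\prod E_Xe^{\mathrm ih_{ij}} .$$

Here $E_Xg\in V_X$. The factor $E_Xe^{\mathrm ih_{ij}}$ is a function of $S_i$ and also of $S'_j$, hence of $S_{ij}$. So the right side is $\mathcal A$-measurable. By (4), the exponentials on the left span a dense subspace of the complex space $L^2(\mathcal B)$, which proves the claim.

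The same holds with the views exchanged. Consequently $K$ leaves $L^2(\mathcal A)$ invariant. Being self-adjoint, it commutes with $\Pi$.

*Step 3: conclusion under (A).* Let $\lambda$ be the norm of the positive operator $K(I-\Pi)$, and suppose that $\lambda>0$. Decompose

$$L^2(S_i)=\mathbb R\oplus L_0^2(\mathcal A_i)\oplus R_i .$$

By Step 2, $K_i$ preserves the three summands. Its norm is at most $\rho^2$ on each of the last two, and at most $\lambda$ on $R_i$.

Expand $\bigotimes_iL^2(S_i)$ into the corresponding invariant blocks. The kernel of $\Pi$ is the sum of the blocks that contain some $R_i$. If such a block has a second nonconstant factor, then $K$ has norm at most $\lambda\rho^2<\lambda$ on it. So the spectral subspace $H$ of $K(I-\Pi)$ for the interval $(\lambda\rho^2,\lambda]$ is nonzero and lies in $\bigoplus_iR_i$. In particular, $\sum_iP_i=I$ on $H$.

The definition of $H$ is symmetric in the two separations, so also $\sum_jQ_j=I$ on $H$. Moreover, $H$ is invariant under $\mathcal P$, which commutes with $K$ and $\Pi$. Thus $H$ is additive, and $H\subset V_X\subset L^2(\mathcal A)$. This contradicts $0\ne H\subset\ker\Pi$.

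Hence $\lambda=0$. Since $\langle u,Ku\rangle=\|E_Yu\|^2$, we get $E_Y(I-\Pi)=0$ on $L^2(X)$. Taking adjoints shows that $E_Xv$ is $\mathcal A$-measurable for every $v\in L^2(Y)$. The pair is reduced, so $\mathcal A=\sigma(X)$.

*Step 4: conclusion under (B).* Apply Steps 1 to 3 under the law of Lemma 1, and mark the resulting objects by a tilde. The $S_{ij}$ depend only on the null sets, so they are unchanged. Thus $\sigma(X)$ is generated by the $S_{ij}$ and by $\tilde N=N(\tilde V_X)$.

The projections $\tilde P_i,\tilde Q_j$ also split $\tilde V_X$ under $\mathbb P$. By Theorem 1, each $g\in\tilde N$ is Gaussian under $\mathbb P$, hence square integrable. Now $\tilde P_ig\in\tilde N$ is a function of $S_i$, and $g-\tilde P_ig$ is a function of the other sources. Centering under $\mathbb P$, we get $P_i\bar g=\overline{\tilde P_ig}$.

The remainder $\bar g-\sum_{i\le n}P_i\bar g$ is a function of $(S_i)_{i>n}$, so the zero-one law gives $\sum_iP_i\bar g=\bar g$. The same holds for the $Q_j$. The centered elements of $\tilde N$ therefore form an additive space under $\mathbb P$, and lie in $V_X$. Again $\mathcal A=\sigma(X)$. ∎

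### 3.3. When the Gaussian part is absent

Call two separations *compatible* if both are obtained by grouping the members of one finer separation. A *Gaussian factor* is a factor $(U,W)$ that consists of two finite or infinite sequences of jointly Gaussian variables.

**Theorem 3** *Let $(X,Y)$ be reduced and satisfy (A) or (B). A separation is compatible with every other separation if and only if no two of its sources have nonconstant Gaussian factors with the same law.*

**Proof.** In the setting of Theorem 2, let $H\subset P_iG_X$ be closed and $K$-invariant, with orthonormal basis $(u_n)$. For $u,u'\in G_X$ and $w\in G_Y$,

$$\langle u',E_Yu\rangle=\langle E_Yu',E_Yu\rangle=\langle u',Ku\rangle,\qquad\langle u,w\rangle=\langle E_Yu,w\rangle .$$

So $H+E_YH$ is orthogonal both to the complement of $H$ in $P_iG_X$ and to the complement of $E_YH$ in $P_iG_Y$. Orthogonal subspaces of a Gaussian space are independent. Hence

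$$\big((u_n)_n,\ (E_Yu_n)_n\big) \tag{5}$$

is a Gaussian factor of source $i$. Its law is determined by the matrix $\langle u_m,Ku_n\rangle$.

Suppose that $P_kQ_jP_i\ne0$ on $G_X$ for some $j$ and some $k\ne i$. This operator and its adjoint commute with $K$. Its polar decomposition gives an isometry, commuting with $K$, between nonzero closed invariant subspaces of $P_iG_X$ and $P_kG_X$. By (5), sources $i$ and $k$ have nonconstant Gaussian factors with the same law.

If there are no such factors, it follows that $Q_jP_i=P_iQ_jP_i$ on $G_X$. Taking adjoints shows that all the projections commute there. Then $G_X\subset\bigoplus L_0^2(S_{ij})$, so $G_X=0$ by (4). Likewise $G_Y=0$, and (iii) gives compatibility.

Conversely, let sources 1 and 2 have centered nonconstant Gaussian factors $(U_1,W_1)$ and $(U_2,W_2)$ with the same law. Replacing these by their sum and their difference gives another separation. For corresponding nonconstant coordinates $u_1,u_2$ of $U_1,U_2$, we have $P_1Q_1u_1=u_1/2$ and $Q_1P_1u_1=(u_1+u_2)/2$. Compatible separations have commuting projections, so these two are not compatible. ∎

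### 3.4. Interpretation

The two methods have separate roles in the proof. Nonlinear CCA supplies features that are additive in both systems of sources (Step 3). The ICA argument shows that whatever is mixed among these features is Gaussian (Step 1). CCA then permits mixing only between equal correlations (Theorem 3).

Neither half of (B) suffices alone.

*One common bit can destroy uniqueness.* Take two independent copies $(S_1,T_1),(S_2,T_2)$ of a dependent binary pair, and a third source $(Z,Z)$ with $Z$ a fair bit. Exchanging the first two pairs whenever $Z=1$ gives another separation. On $L_0^2(S_1)$ the operator $P_1Q_1P_1$ equals $1/4$, so the separations are not compatible. Yet all variables take finitely many values, so there is a density and no nonconstant Gaussian factor.

*The absence of common functions is not enough.* Let $\mathbb S$ be the compact dual of the discrete group $\mathbb Q$. Let $X$ be uniform on $\mathbb S^2$ and let $Y=X+N$, where $N$ is independent of $X$ and $\mathbb E\chi_q(N)=e^{-|q|^2}$ for the characters $\chi_q$, $q\in\mathbb Q^2$. Such an $N$ is the image of a Gaussian vector in $\mathbb R^2$. Since $E_X\chi_q(Y)=e^{-|q|^2}\chi_q(X)$, and symmetrically, the pair is reduced and has no common function.

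The two coordinates give a separation, and the rational rotation with cosine $3/5$ gives another. The four corresponding lines in $\mathbb Q^2$ meet only at zero, so $P_iQ_j=0$ on $L_0^2(X)$. Properties (ii) and (iii) would then force $X$ to be constant.

## 4. FROM CANONICAL PAIRS TO PRIME SOURCES

Hotelling's theorem decomposes two jointly Gaussian vectors into independent scalar pairs, uniquely up to rotations among equal correlations. We now obtain the corresponding statement for general pairs.

**Notation.** A nonconstant reduced pair is *prime* if it has no separation into two nonconstant pairs. It is *normal with correlation* $\xi\in(0,1)$ if it is equivalent to a standard bivariate normal pair $(u,w)$ with that correlation. To *rotate* a set of normal sources is to replace the vectors $(u_i)$ and $(w_i)$ by their images under one orthogonal matrix $O$, with $O_{ik}=0$ unless $\xi_i=\xi_k$.

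### 4.1. Uniqueness of prime sources

**Theorem 4** *Let $(X,Y)$ be reduced, satisfy (A) or (B), and have a separation into prime sources. Up to equivalence, every other separation is obtained by rotating normal sources and then grouping. The prime sources are therefore unique, up to order and equivalence, if and only if no two of them are normal with the same correlation.*

**Proof.** Apply Theorem 2. Exactly one of the pieces of source $i$ in (iii) is nonconstant. So the source is equivalent either to a single pair $(S_{ij},T_{ij})$, or to $(P_iG_X,P_iG_Y)$.

In the second case, (5) shows that $P_iG_X$ has no proper nonzero closed $K$-invariant subspace. By the spectral theorem it is spanned by one unit vector $u_i$. The factor (5) is then the whole source, so $P_iG_Y$ is spanned by $w_i=E_Yu_i/\xi_i$, where $\xi_i=\|E_Yu_i\|$. We have $\xi_i>0$ because the source is reduced, and $\xi_i<1$ because there is no common function.

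These $u_i$ form an orthonormal basis of $G_X$, with $Ku_i=\xi_i^2u_i$. The $Q_j$ commute with $K$, so each eigenspace has an orthonormal basis whose vectors each lie in a single $Q_jG_X$. Let $O$ be this change of basis. Since $E_Y$ commutes with $Q_j$, the same matrix turns $(w_i)$ into a basis adapted to the $Q_jG_Y$, with the same indices $j$. By (iii), each source of the second separation is a group of the resulting pairs.

If the second separation is also prime, every group has one member. If two sources are normal with the same correlation, a rotation by $45$ degrees gives a different prime separation. ∎

When there are $d<\infty$ prime sources, any separation into $d$ nonconstant pairs also has groups of one member. A competing model thus needs no regularity of its own.

### 4.2. Real sources

**Theorem 5** *Suppose that (1) has finitely many sources, each a dependent real pair with a positive $C^1$ density on an open rectangle, possibly unbounded. Then (B) holds and every $(S_i^\circ,T_i^\circ)$ is prime. These informative parts are thus unique, in the sense of Theorem 4, if and only if no two are normal with the same correlation.*

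**Proof.** The joint law has the same null sets as the product of its marginals, which gives (B).

Let $(S,T)$ be one source, with density $f$. Suppose that its informative part separates into nonconstant pairs $(S^1,T^1)$ and $(S^2,T^2)$. Let $p_1,p_2$ be their densities relative to the products of their marginals. Then, almost everywhere,

$$f(s,t)=f_S(s)f_T(t)\,p_1(s^1,t^1)\,p_2(s^2,t^2).$$

Draw $T^2$, and then draw $t,t'$ independently from the law of $T$ given $T^2$. Almost surely, the $C^1$ function $u_1(s)=f(s,t)/f(s,t')$ agrees almost everywhere with a function of $s^1$. The first components of $t$ and $t'$ are independent copies of $T^1$. If $u_1$ were almost surely constant, $p_1$ would therefore be a product and $(S^1,T^1)$ would be independent, hence constant. So we can fix a nonconstant $u_1$. In the same way we find a nonconstant $C^1$ function $u_2(s)$ that depends only on $s^2$.

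The variables $u_1(S)$ and $u_2(S)$ are independent. The law of each has a nonzero absolutely continuous part, coming from an interval on which the derivative does not vanish. Hence their joint law has a nonzero absolutely continuous part in the plane. But it is carried by a $C^1$ curve, which has area zero. This is a contradiction. ∎

The theorem includes the quasi-Gaussian sources, and it allows the mixed derivative of $\log f$ to vanish or not to exist. If that derivative is continuous and never zero, as in [6], the pair is already reduced.

Continuity can also recover more than the informative part. Let two models as in Theorem 5 be related by a continuous map $S'=\phi(S)$, with $S_i'^\circ\equiv S_i^\circ$. The continuous functions $f_i'(\phi_i(s),t)/f_i'(\phi_i(s),t')$, formed from the second model's densities, then depend only on $s_i$. For fixed $s_i$, the values of $\phi_i$ thus fill an interval on which the conditional law of $T'_i$ is constant. If there are no such intervals of positive length, $\phi_i$ depends only on $s_i$.

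### 4.3. The additive noise model

We return to the model of [1], now with injective Borel maps $M_X,M_Y$ on $\mathbb R^d$:

$$X=M_X(C+N_X),\qquad Y=M_Y(C+N_Y). \tag{6}$$

The vectors $C,N_X,N_Y$ are independent. Both noise vectors are $N(0,\Sigma^2)$, where $\Sigma$ is diagonal with entries $\sigma_i>0$. The components of $C$ are independent and nonconstant, and otherwise arbitrary.

**Theorem 6** *If two models of the form (6) give the same law, then they have the same dimension, and $M_X=M'_X\circ\ell$, $M_Y=M'_Y\circ\ell$ almost everywhere for one affine bijection $\ell$. Apart from shifts, scalings and a permutation of the components, $\ell$ is an orthogonal map that mixes only Gaussian components $C_i$ with equal ratios $\operatorname{Var}(C_i)/\sigma_i^2$.*

**Proof.** Scale all noise variances to one. A source with scalar latent variable $C$ has density

$$\frac1{2\pi}\exp\Big(-\frac{s^2+t^2}2+\Lambda(s+t)\Big),\qquad\Lambda(z)=\log\mathbb Ee^{zC-C^2}.$$

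Here $\Lambda$ is smooth, $\gamma=\Lambda''>0$ and $\Lambda(z)\le z^2/4$. For $t>t'$, the function $\Lambda(s+t)-\Lambda(s+t')$ has a positive derivative in $s$. So the source is reduced, and it is prime by Theorem 5.

By Theorem 4, it suffices to prove the following claim: if $(\phi(S),\psi(T))$ is an equivalent pair of the same form, then $\phi=\psi$ is affine. A standard normal pair with positive correlation is a multiple of such a pair. The claim therefore also shows that a normal source has a Gaussian $C_i$ and is standardized by an affine map. Its correlation is $\operatorname{Var}(C_i)/(\operatorname{Var}(C_i)+\sigma_i^2)$.

Let $\hat\Lambda,\hat\gamma$ belong to the second pair. Equivalence preserves the density relative to the product of the marginals. Hence, almost everywhere,

$$\Lambda(s+t)=\hat\Lambda(\phi(s)+\psi(t))+a(s)+b(t).$$

Subtract this identity at two typical values $t,t'$ with $\psi(t)\ne\psi(t')$. The result has the form $F(s)=\hat F(\phi(s))$, where $F$ and $\hat F$ are smooth with nonvanishing derivatives. So $\phi$ has a smooth version with $\phi'\ne0$, and so has $\psi$. Taking the mixed derivative gives

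$$\gamma(s+t)=\hat\gamma(\phi(s)+\psi(t))\,\phi'(s)\psi'(t). \tag{7}$$

Thus $\phi$ and $\psi$ are monotone in the same direction. In each pair the two marginal laws are equal, so $\phi=\psi$.

Put $\beta=1/\phi'$, and apply $\beta(s)\partial_s-\beta(t)\partial_t$ to the logarithm of (7):

$$(\beta(s)-\beta(t))(\log\gamma)'(s+t)+\beta'(s)-\beta'(t)=0 .$$

Divide by $s-t$ and let $t\to s$. This gives $\beta''(s)+\beta'(s)(\log\gamma)'(2s)=0$, so $\beta'(s)=c\,\gamma(2s)^{-1/2}$.

Convexity and the bound on $\Lambda$ imply $|\Lambda'(z)|=O(1+|z|)$. The averages of $\gamma$ over $[0,R]$ and $[-R,0]$ therefore stay bounded. By Jensen's inequality, the integral of $\gamma^{-1/2}$ diverges at both ends. If $c\ne0$, then $\beta$ changes sign, which is impossible. Hence $\phi$ is affine. ∎

The conclusion also holds for Euclidean views with additional independent Gaussian measurement noise of known covariance, as in [1]. Division of characteristic functions recovers the law of (6).

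### 4.4. Practical aspects

In [1], the log likelihood of a test set is proposed as the score for choosing among fitted models. A fitted law is never exact, and flexible unmixing maps need not converge. The next theorem shows that an accurate fit of the law still recovers the sources. We write TV for total variation distance.

**Theorem 7** *Let $(X,Y)$ be reduced and satisfy (B), with $d<\infty$ prime sources of which no two are normal with the same correlation. Let laws $\mathbb P_n$ converge to $\mathbb P$ in TV. Suppose that each $\mathbb P_n$ has a separation $(S_j^n,T_j^n)_{j\le d}$, in which every pair is at TV distance at least a fixed $\varepsilon>0$ from the product of its marginals. Then the fitted pairs can be ordered so that every bounded function of $S_j$ is a limit in $\mathbb P$-probability of functions of $S_j^n$, and likewise for $T_j$.*

**Proof.** Code the true sources injectively in $[0,1]$. For each $n$, choose the order that minimizes the total error of their best $L^2$ approximations by functions of the fitted sources. It suffices to show that every subsequence has a further subsequence along which some fixed order works.

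Identify $x$ with $p(x,\cdot)$ in the separable space $L^1(\mathbb P_Y)$. Let $\delta(x,x')$ be the TV distance between the true conditional laws of $Y$ given $x$ and $x'$. Let $\delta_j^n(x,x')\le\delta(x,x')$ be the distance between the images of these laws under $T_j^n$. The pseudometrics $\delta_j^n$ are equicontinuous. Along a subsequence, they converge pointwise on the support of $X$ to pseudometrics $\delta_j\le\delta$. For a dense sequence $(x_m)$ in the support, put

$$S'_j=(\delta_j(X,x_m))_m .$$

Construct $T'_j$ symmetrically, along a further subsequence.

Let $\eta_n(x)$ be the TV distance between the conditional laws of $Y$ given $x$ under $\mathbb P_n$ and $\mathbb P$. Set it to one on the $\mathbb P_n$-null set where the former fails to be the product of the laws of $T_j^n$ given $S_j^n$. Then $\mathbb E\eta_n(X)\le3\,\mathrm{TV}(\mathbb P_n,\mathbb P)\to0$. Since TV is subadditive over products,

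$$\delta(x,x')\le\sum_j\delta_j^n(x,x')+(d+1)\big(\eta_n(x)+\eta_n(x')\big).$$

So $\delta\le\sum_j\delta_j$ almost everywhere, and by continuity on the whole support. Two points with the same $S'_j$ have $\delta_j$-distance zero. Thus $X\equiv(S'_j)_j$, and similarly $Y\equiv(T'_j)_j$.

Each $\delta_j^n(X,x_m)$ is within $\eta_n(X)$ of a function of $S_j^n$. Hence $S'_j$ is a limit in probability of functions of $S_j^n$. The same follows for every bounded function of $S'_j$, by approximation with continuous functions, and likewise for $T'_j$. The fitted pairs are independent under $\mathbb P_n$, so the pairs $(S'_j,T'_j)$ are independent under $\mathbb P$. They form a separation.

Finally, let $X'$ be an independent copy of $X$. Convexity of TV and the lower bound $\varepsilon$ give $\liminf_n\mathbb E\delta_j^n(X,X')\ge\varepsilon$. So no $S'_j$ is constant. By Theorem 4, the pairs $(S'_j,T'_j)$ are equivalent to the true sources in some order. ∎

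By Pinsker's inequality, the convergence in TV holds whenever the expected test log likelihood tends to that of the true law. No bound on the complexity of the fitted maps is needed for this implication.

## 5. CONCLUSIONS

Under (A) or (B), the informative parts of two nonlinearly mixed views determine their sources up to regrouping and a linear Gaussian ambiguity. For prime sources, uniqueness fails exactly when two of them are normal with the same correlation. In the additive model of De Bie and De Moor, nonlinear mixing creates no new ambiguity.

These results concern the law of the data. They give neither rates of convergence nor an efficient algorithm, and a quantitative form of Theorem 7 remains open.

## 7. APPENDIX - EXISTENCE OF PRIME SOURCES

Theorem 4 starts from a prime separation. Under (B) one always exists, so the decomposition is a canonical form that requires no generative model. It may consist of a single source.

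**Theorem 8** *Every nonconstant reduced pair that satisfies (B) has a separation into finitely or countably many prime pairs.*

**Proof.** For a factor $F$, let $p_F$ be its density relative to the product of its marginals, and put $\mu(F)=-\log\int\sqrt{p_F}$. This number is finite, nonnegative and additive over finite separations. It vanishes only if $F$ is constant.

*Decreasing chains.* Suppose that $F_{n-1}$ separates into $D_n$ and $F_n$ for every $n\ge1$. Define $F_\infty$ by intersecting the $\sigma$-fields of the $F_n$ in each view. The pairs $F_\infty,D_1,D_2,\dots$ are independent, and

$$p_{F_0}=p_{F_n}\,p_{D_1}\cdots p_{D_n}.$$

Under the product of the marginals, $p_{F_n}$ is a reverse martingale. Its limit is $p_{F_\infty}$, because the conditional expectations involved are tensor products of those in the two views. The remaining product is a nonnegative martingale, so it converges too. Thus $p_{F_0}$ depends on each view only through $F_\infty,D_1,D_2,\dots$. As $F_0$ is reduced, these pairs separate it. Starting from $F_n$ instead shows that $F_\infty$ is a factor of every $F_n$.

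*One prime factor.* Let $F_0$ be nonconstant and apply Lemma 1 to it. Let $\mathcal E$ be the leading eigenspace of $\tilde K$ on centered functions. It is finite dimensional, with eigenvalue $\tilde\rho^2\in(0,1)$. Call a factor *marked* if some nonzero element of $\mathcal E$ is a function of its first member.

On tensor blocks with two nonconstant factors, $\tilde K$ has norm at most $\tilde\rho^4$. By (3), every element of $\mathcal E$ is therefore a sum of elements of $\mathcal E$ that depend on single sources. So whenever a marked factor separates into two pairs, one of them is marked.

Choose a marked factor $F_n$ of $F_{n-1}$ with $\mu(F_n)$ within $1/n$ of the infimum over such factors. The limit $F_\infty$ is marked, since $\mathcal E$ has finite dimension. Suppose that it separates into $F'$ and $F''$, with $F'$ marked. Then

$$\mu(F')\ge\mu(F_n)-1/n\ge\mu(F_\infty)-1/n$$

for all $n$. Hence $\mu(F'')=0$, and $F_\infty$ is prime.

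*Exhaustion.* Start from $F_0=(X,Y)$. Repeatedly split off a prime factor $D_n$ of the remainder $F_{n-1}$, with $\mu(D_n)$ at least half the supremum over its prime factors. If a remainder is constant, we are done.

Otherwise $\sum_n\mu(D_n)\le\mu(F_0)$, so $\mu(D_n)\to0$. A prime factor $D$ of $F_\infty$ would satisfy $0<\mu(D)\le2\mu(D_n)$ for all $n$, which is impossible. So $F_\infty$ is constant, and the $D_n$ form the required separation. ∎
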